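# Real-valued multiple-instance learning with few and short queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Dooly, Goldman and Kwek showed that a target point in $\mathbb R^n$ can be learned exactly from one labeled bag of $r$ points by querying translates of that bag. Their algorithm makes $3n$ queries, takes $O(nr^2)$ time, and may move the bag arbitrarily far compared with its size. We give a deterministic algorithm with $n$ queries and $O(nr)$ time, and prove that every bag requires $n$ deterministic queries. We then determine how far the bag must be moved. If the bag has radius $\rho$, then $n+O(\varepsilon^{-10}\log r)$ shifts of length at most $(1+\varepsilon)\rho$ suffice, and a randomized learner achieves this in expected polynomial time. With shifts of length at most $\rho$, learning can be impossible. In terms of the diameter $D$ of the bag, the worst-case thresholds are $D/2$ for learning at all and $D/\sqrt2$ for learning with a number of queries polynomial in $n$ and $\log r$.

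*Keywords:* Multiple-instance learning; Exact learning; Membership queries; Local queries

## 1. Introduction

In *multiple-instance* (MI) learning, a label is attached to a set of points, called a *bag*, and the learner is not told which point is responsible for it. Dietterich et al. [6] introduced the model for drug discovery, where a bag lists the likely shapes of a molecule and the best-fitting shape decides how well it binds.

Dooly, Goldman and Kwek [7] studied a real-valued version in which the label is the distance from the bag to an unknown target point. Their *multiple-instance membership query* (MI-MQ) returns the label of any translate of one adversarially chosen bag. Their positive result [7, Theorem 5] recovers the target in $O(nr^2)$ time with $3n$ queries.

Two costs of that algorithm deserve attention. Each query stands for an experiment, so the number of queries should be small. The shifts should also be short, since a distant translate has little to do with the molecule that was provided. The shift used in [7] for dimension $j$ is longer than $D^2/(2d_\Delta)$, where $D$ is the diameter of the bag and $d_\Delta$ is the gap between its two smallest $j$th coordinates. No function of $n$, $r$ and $D$ bounds this length.

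We first settle the number of queries. There is a deterministic algorithm with $n$ queries and $O(nr)$ time (Theorem 4), and no bag allows a deterministic algorithm with fewer (Theorem 1).

Our main result (Theorem 10) is that almost the same number of queries suffices with shifts of almost the least possible length. For every bag of radius $\rho$ and every target, $n+O(\varepsilon^{-10}\log r)$ shifts of length at most $(1+\varepsilon)\rho$ are enough. The factor $1+\varepsilon$ cannot be replaced by $1$ (Theorem 2). With shifts of length $(2+\varepsilon)\rho$ we obtain $2n+O(\varepsilon^{-1}\log 2n)$ queries, however large $r$ is (Theorem 11). The two thresholds in terms of the diameter follow from Theorem 2 and Corollary 12.

## 2. The real-valued multiple-instance model

A bag is a set $b\subset\mathbb R^n$ of $r\ge2$ points. Its *radius* $\rho$ is that of the smallest ball containing it, and $D$ is its diameter. We write $|x|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis, and
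$$f(x)=\min_{p\in b}|x-p|.$$
The learner receives $b$ and its label $f(t)$, where $t\in\mathbb R^n$ is the unknown target. To *query* $u$ is to ask the MI-MQ oracle for the label of $b-u$, which is $f(t+u)$. The learner must output $t$. It is *$R$-local* if all its queries satisfy $|u|\le R$.

As in [7], labels are exact, and real arithmetic and oracle calls have unit cost. We include square roots and rounding among the operations. A randomized learner may draw a uniform or binomial variate in one step. Generators for the latter with constant expected time are given in [5, Chapter X].

Let $\pi(x)$ be the point of $b$ nearest to $x$, taking the lexicographically largest in case of a tie. We call $\omega(x)=x-\pi(x)$ the *residual* of $x$. Two facts are used repeatedly:
$$(x-x')\cdot(\pi(x)-\pi(x'))\ge0, \tag{1}$$
$$\omega(x)=\omega(x')=w\quad\Longrightarrow\quad |(x-x')\cdot w|\le\tfrac12|x-x'|^2. \tag{2}$$
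Both follow from $|x-\pi(x)|^2\le|x-\pi(x')|^2$ and $|x'-\pi(x')|^2\le|x'-\pi(x)|^2$. Adding these gives (1). Under the hypothesis of (2), they read $|w|^2\le|w\pm(x-x')|^2$.

## 3. Prior work

The closest work is [7], and we know of no later improvement of its algorithm. That algorithm moves the bag along each axis until an extreme point must be nearest to the target, and then fits a parabola. Theorem 4 keeps the idea of forcing a known point to be nearest, but uses one such point for all dimensions. The same paper informally suggests small random shifts for isolating a nearest point, which we use in Lemma 6.

Our problem can also be viewed as localization on a known map. Dudek et al. [8] localize a robot in a polygon by listing its possible positions and then eliminating them. Koenig et al. [11] eliminate positions by repeated halving, and Ugav et al. [15] study planar localization from very few depth measurements. We use the same list-and-eliminate plan. The sensors in those papers differ from ours, and their geometry is planar. Our task is to show that a short query eliminates a fraction of the list that does not depend on the dimension.

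Prabhu and Woodruff [13] and Black and So [3] reconstruct an arbitrary hidden set from an oracle that returns its nearest point. Black and So prove that exponentially many queries are needed in a Euclidean ball, even for two hidden points. Theorem 2(b) uses a similar counting argument, although our hidden set is a translate of a known one. Krieg et al. [12] approximate any point of $\mathbb R^n$ to any precision with $\lceil\log_2n\rceil+1$ adaptive continuous measurements. In contrast, the lower bound of Theorem 1 concerns exact recovery.

Membership queries restricted to lie near given examples were studied by Awasthi et al. [1] for Boolean functions. Measuring progress by the number of distant pairs of hypotheses, as in part of Theorem 10, is due to Dasgupta [4].

## 4. Results for the real-valued multiple-instance model

### 4.1. Negative results

We begin with a bound that holds for each individual bag.

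**Theorem 1.** *For every bag $b$, a deterministic algorithm that learns all targets makes at least $n$ queries on some target.*

**Proof.** We use the classical minimal-carrier argument of dimension theory. Let $H^k$ denote reduced Čech cohomology with coefficients in $\mathbb Z_2$. We need three standard facts about compact subsets of $\mathbb R^n$ [9,14].

1. (Alexander duality.) If the complement of $K$ in $\mathbb R^n\cup\{\infty\}$ is disconnected, then $H^{n-1}(K)\ne0$.
2. (Continuity.) A class that vanishes on the intersection of a chain of compact subsets vanishes on some member of the chain.
3. (Mayer–Vietoris.) If $k\ge1$ and a nonzero class in $H^k(K_1\cup K_2)$ vanishes on both $K_1$ and $K_2$, then $K_1\cap K_2$ is nonempty and $H^{k-1}(K_1\cap K_2)\neq0$.

The adversary maintains an integer $k$ and a nonempty compact set $K$ of targets consistent with all its answers, such that $H^k(K)\ne0$. It gives $b$ the label $1$. By fact 1 it can start with $K=\{x:f(x)=1\}$ and $k=n-1$.

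Suppose that $k\ge1$ and the learner queries $u$. Fix a nonzero class in $H^k(K)$. By fact 2 and Zorn's lemma, there is a minimal compact $K'\subseteq K$ on which this class does not vanish. If $f(x+u)$ is constant on $K'$, the adversary returns that constant and continues with $K'$ and $k$.

Otherwise it returns a value $c$ strictly between the minimum and maximum of $f(x+u)$ on $K'$. The conditions $f(x+u)\le c$ and $f(x+u)\ge c$ define two proper compact subsets covering $K'$, and the class vanishes on both. By fact 3, the adversary can continue with their intersection and $k-1$.

After at most $n-1$ queries we still have $k\ge0$ and $H^k(K)\neq0$. Hence $K$ contains two targets that produce the same transcript. □

The next theorem limits how short the shifts can be.

**Theorem 2.**

*(a) In every dimension there is a bag with $\rho=D/2$ for which no $\rho$-local algorithm learns all targets.*

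*(b) Let $0<\varepsilon<1$ and $2\le r\le\exp(\varepsilon^4n/256)$. There is a bag of $r$ points for which every $(1-\varepsilon)D/\sqrt2$-local algorithm that learns each target with probability at least $2/3$ makes at least $\varepsilon^2r/48$ queries in the worst case.*

**Proof.** For (a), take $b=\{e_1,-e_1\}$. The targets $e_1$ and $-e_1$ both give the answer $|u|$ whenever $|u|\le1$.

For (b), put $\gamma=\varepsilon^2/8$ and draw $r$ independent uniform points from $\{\pm1/\sqrt n\}^n$. By Hoeffding's inequality, a given pair has $|p\cdot p'|>\gamma$ with probability at most $2e^{-\gamma^2n/2}$. A union bound gives a bag of $r$ unit vectors with no such pair. Then $D^2\le2+2\gamma$, so every permitted query has $|u|\le1-\varepsilon+\gamma/2\le1$.

Consider the targets $t\in b$, all of which give $b$ the label $0$. If $f(t+u)\ne|u|$, then $|t+u-p|<|u|$ for some $p\in b\setminus\{t\}$. Thus $u\cdot(p-t)>|p-t|^2/2\ge1-\gamma$, and so
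$$-u\cdot t>1-\gamma-|u|\ge\varepsilon/2.$$
If this holds for $m\geq1$ targets, their sum has length greater than $m\varepsilon/2$ and at most $\sqrt{m+\gamma m^2}$. Therefore $m<8/\varepsilon^2$.

Fix the random choices of an algorithm with at most $Q$ queries, and follow the run in which each query $u$ is answered by $|u|$. At most $8Q/\varepsilon^2$ targets in $b$ depart from this run, and the output is correct for at most one of the others. Averaging gives $2r/3\le 8Q/\varepsilon^2+1$. Since $r\ge2$, we get $Q\ge\varepsilon^2r/48$. □

### 4.2. Our positive results

We first find places where the nearest point of the bag is stable. The proof uses the familiar device of touching a convex function with a paraboloid.

**Lemma 3.** *Let $\lambda\ge1$ and $s\in\mathbb R^n$, and let $q$ maximize $(\lambda-1)|p|^2+2p\cdot s$ over $p\in b$. For every $z\in\mathbb R^n$, the vector $a=\pi(s+\lambda q+z)-q$ satisfies $|\lambda a-z|\le|z|$.*

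**Proof.** Since $q+a\in b$, the choice of $q$ gives $(\lambda-1)(2q\cdot a+|a|^2)+2a\cdot s\le0$. Since $q+a$ is at least as near to $s+\lambda q+z$ as $q$ is,
$$|a|^2\le2a\cdot\big(s+(\lambda-1)q+z\big)\le-(\lambda-1)|a|^2+2a\cdot z .$$
Thus $\lambda|a|^2\le2a\cdot z$, which is equivalent to the claim. □

When long shifts are allowed, this already matches Theorem 1.

**Theorem 4.** *There is a deterministic algorithm that learns the target with $n$ queries in $O(nr)$ time. The queries depend only on $b$ and its label.*

**Proof.** Move the origin to a point of $b$, and let $q\in b$ have the largest norm. Reflect axes so that all coordinates of $q$ are nonnegative. Put
$$L=f(t)+|q|,\qquad h=nL,\qquad \Delta=\min_{p\in b\setminus\{q\}}|p-q|,\qquad \lambda=1+\frac{2(L+h)}{\Delta},$$
and note that $|t|\le L$. Query $\lambda q+he_i$ for $i=1,\dots,n$.

Lemma 3 with $s=0$ and $z=t+he_i$ gives $|a|\le2|z|/\lambda<\Delta$, so $q$ is the nearest point in every query. Writing $y=t+(\lambda-1)q$, the $i$th answer $d_i$ therefore satisfies $d_i^2=|y|^2+2hy_i+h^2$.

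Let $Q$ be the mean of the $d_i^2$, and let $m$ be the mean of the $y_i$. The numbers $c_i=y_i-m=(d_i^2-Q)/(2h)$ are known. From $|y|^2=|c|^2+nm^2$ we obtain
$$(nm+h)^2=n\,(Q-|c|^2-h^2)+h^2 .$$
Moreover $nm+h\ge\sum_it_i+h\ge0$. This determines $m$, then $y$, and then $t$.

Finding $q$ and $\Delta$ takes $O(nr)$ time. Consecutive queries differ in two coordinates, so the remaining work takes $O(n)$ time. □

We now turn to short shifts. A natural plan is to measure the gradient of $f^2$ near $t$. This reveals $t-p$ for a nearest point $p$, but it does not reveal $p$, so $r$ candidates remain. A short shift need not force any known point to be nearest. Instead we look for shifts on which the candidates disagree.

Let $C$ be a finite set of candidates. The *classes* of a vector $u$ are the nonempty sets $\{x\in C:\omega(x+u)=w\}$, for $w\in\mathbb R^n$. One query reveals the class of the target.

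**Lemma 5.** *Suppose the learner knows a finite set $C$ containing $t$. For any $u$ and $\theta>0$, it can determine $\omega(t+u)$ with one query within distance $\theta$ of $u$, in time polynomial in $n$, $r$ and $|C|$.*

**Proof.** Let $a(\xi)=(\xi,\xi^2,\dots,\xi^n)$. For $x\in C$, $q=\pi(x+u)$ and $p\in b\setminus\{q\}$, consider the polynomial
$$|x+u+a(\xi)-p|^2-|x+u+a(\xi)-q|^2=|x+u-p|^2-|x+u-q|^2+2a(\xi)\cdot(q-p).$$
By the tie-breaking rule, its lowest nonzero coefficient is positive. Also, for distinct residuals $w,w'$ of points of $C+u$, the polynomial $|w+a(\xi)|^2-|w'+a(\xi)|^2$ is nonzero.

A polynomial with lowest nonzero coefficient $c$ has the sign of $c$ for $0<\xi<|c|/\Lambda$, where $\Lambda$ is the sum of the absolute values of its coefficients. Choose $\xi$ this small for all the polynomials above, and with $|a(\xi)|\le\theta$. The answer to the query $u+a(\xi)$ is then $|\omega(t+u)+a(\xi)|$, and different residuals give different answers. □

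We call this operation *probing $u$*. After a probe, $C$ is replaced by the class containing $t$. The next lemma supplies the initial set $C$.

**Lemma 6.** *For every $R>0$, a deterministic $R$-local algorithm can find a vector $y$ with $t\in y+b$ using $n$ queries. A randomized $R$-local algorithm that never errs can do so with at most $n+5$ expected queries in expected polynomial time.*

**Proof.** For the deterministic algorithm, we maintain that after $j$ queries, $t$ lies in a known finite union of points and spheres of dimension at most $n-1-j$. The label of $b$ gives this for $j=0$.

Let $S$ be one of these spheres, of positive dimension and with center $c$. On $S$, the equation $|x+u-p|=d$ prescribes the value of $(x-c)\cdot(c+u-p)$. Unless $c+u-p$ is orthogonal to the affine hull of $S$, its solution set in $S$ is empty, a point, or a sphere of lower dimension. Over all $S$ and $p$, the exceptional $u$ form finitely many proper affine subspaces. We query a short $u$ outside them. After $n-1$ queries the candidate set is finite, and probing $0$ gives $y=\omega(t)$.

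For the randomized algorithm, put $\kappa=R/(2\sqrt n)$ and $\gamma=\kappa/(nr^2)$. Draw $u_0$ uniformly from $[-\kappa,\kappa]^n$. Query $u_0$, the points $u_i=u_0+\gamma e_i$, and the centroid $\bar u$ of these $n+1$ points. This evaluates the function
$$G(u)=f(t+u)^2-|u|^2=\min_{p\in b}G_p(u),\qquad G_p(u)=|t-p|^2+2u\cdot(t-p).$$
Accept if $G(\bar u)$ is the mean of $G(u_0),\dots,G(u_n)$, and otherwise start again.

On acceptance, take $p$ with $G_p(\bar u)=G(\bar u)$. Since $G_p$ is affine and $G_p\ge G$, the two functions agree at every $u_i$. Hence $y_i=(G(u_i)-G(u_0))/(2\gamma)$ gives $y=t-p$.

Rejection requires the simplex spanned by the $u_i$ to meet one of the fewer than $r^2/2$ hyperplanes $G_p=G_{p'}$. It meets a hyperplane $a\cdot u=c$ only if $|a\cdot u_0-c|\le\gamma\max_i|a_i|$. Conditioning on all coordinates of $u_0$ except one that maximizes $|a_i|$ bounds this probability by $\gamma/\kappa$. So a trial is rejected with probability at most $1/(2n)$, and the expected number of queries is at most $(n+2)/(1-1/(2n))\le n+5$. □

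In the next three lemmas, $b$ lies in the unit ball centered at the origin. For a distribution $\mu$ on $C$, we let $T,T',T_1,T_2,\dots$ be independent samples from $\mu$, and put $\sigma^2=\mathbf E|T-\mathbf ET|^2$.

We need one moment calculation. Let $S=Z_1+\dots+Z_k$, where the $Z_i$ are independent and identically distributed, with mean zero, covariance matrix $\Gamma$ and length at most $L$. The terms $|Z_i|^2$ and $2Z_i\cdot Z_j$ $(i<j)$ of $|S|^2$ are pairwise uncorrelated, and $\mathbf E(Z_i\cdot Z_j)^2=\operatorname{tr}(\Gamma^2)$. Hence
$$\mathbf E|S|^2=k\operatorname{tr}\Gamma,\qquad \operatorname{Var}\big(|S|^2\big)\le kL^2\operatorname{tr}\Gamma+2k^2\operatorname{tr}(\Gamma^2). \tag{3}$$

We first split candidates that are widely spread. If no probe split them, the bag would contain a translate of most sums of $k$ candidates, and these sums do not fit in a unit ball.

**Lemma 7.** *Let $C$ have diameter at most $2$, let $\sigma>0$, and let $k\ge4/\sigma^2$ be an integer. There is a point $u\in b$ all of whose classes have $\mu$-measure at most $1-1/(30k^2)$.*

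**Proof.** Put $\alpha=1/(30k^2)$. Suppose that every $u\in b$ has a vector $w(u)$ with $\Pr[\omega(T+u)\ne w(u)]<\alpha$. Fix $U_0\in b$ and define
$$U_j=\pi(U_{j-1}+T_j),\qquad F(T_1,\dots,T_k)=U_k-(T_1+\dots+T_k).$$
We claim that each of the following operations changes $F$ with probability at most $2\alpha$.

*Replacing $T_k$ by a fresh sample.* We have $F=U_{k-1}-\omega(U_{k-1}+T_k)-\sum_{j<k}T_j$. Condition on $T_1,\dots,T_{k-1}$. With probability at least $1-2\alpha$, both the old and the new sample give the residual $w(U_{k-1})$.

*Swapping $T_j$ and $T_{j+1}$.* Condition on $T_1,\dots,T_{j-1}$ and write $u=U_{j-1}$. With probability at least $1-2\alpha$, both $u+T_j$ and $u+T_{j+1}$ have residual $w(u)$. In that event, either order gives
$$U_{j+1}=\pi\big(u-w(u)+T_j+T_{j+1}\big).$$
All later $U_i$ then agree as well, which proves the claim.

Both operations preserve the distribution of the sequence. Replace the last entry, move it to the front by $k-1$ swaps, and do this $k$ times in all. These $k^2$ operations turn the sequence into an independent copy. So two independent copies $F,F'$ differ with probability at most $2\alpha k^2=1/15$.

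Let $X=|\sum_j(T_j-T'_j)|^2$ for the two independent sequences. If $F=F'$, then $X=|U_k-U_k'|^2\le4$. On the other hand, $M=\mathbf EX=2k\sigma^2\ge8$. Applying (3) with $L=2$, and using $\operatorname{tr}(\Gamma^2)\le(\operatorname{tr}\Gamma)^2$, gives $\mathbf EX^2\le3M^2+4M\le\frac72M^2$. By the Paley–Zygmund inequality,
$$\Pr[X>4]\ge\Pr[X>M/2]\ge\frac{M^2}{4\,\mathbf EX^2}\ge\frac1{14},$$
a contradiction. □

Lemma 7 weakens as the candidates draw together, so small diameters need another argument. Fix $0<\varepsilon\le1$ and define
$$\eta=\frac{\varepsilon^{5/2}}{20},\qquad\beta=\frac{\varepsilon^5}{7200},\qquad \Phi(A)=\mathbf E\big[\,|T-T'|^2\,\mathbf 1\{T,T'\in A\}\big]\quad(A\subseteq C).$$
Thus $\Phi(C)=2\sigma^2$.

**Lemma 8.** *Let $C$ have diameter at most $\eta$, and let $\sigma>0$. There is a vector $u$ with $|u|\le1+\varepsilon$ such that every class $A$ of $u$ satisfies $\Phi(A)\le(1-\beta)\Phi(C)$. It can be found without queries in expected time polynomial in $n$, $r$, $|C|$ and $1/\varepsilon$.*

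**Proof.** Let $m$ and $\Gamma$ be the mean and covariance matrix of $\mu$, and put $\delta=\varepsilon^3/200$.

*Case 1: $\operatorname{tr}(\Gamma^2)\le\delta\sigma^4$.* We build the probe from random candidates, so that the candidate being tested becomes one more term of a symmetric sum. Let
$$k=\big\lceil(1+\varepsilon/2)^2/\sigma^2\big\rceil,\qquad Z_i=T_i-m,\qquad U=Z_1+\dots+Z_{k-1},\qquad S=U+Z_k .$$
Then $\mathbf E|U|^2=(k-1)\sigma^2\le(1+\varepsilon/2)^2\le\frac94$. By (3),
$$\operatorname{Var}\big(|U|^2\big)\le\tfrac94\eta^2+\tfrac{81}8\delta\le\varepsilon^3/12 .$$
Since $(1+\varepsilon)^2-(1+\varepsilon/2)^2\ge\varepsilon$, Chebyshev's inequality gives $\Pr[|U|>1+\varepsilon]\le\varepsilon/12$.

Let $\Psi(u)$ be the sum of $\Phi(A)$ over the classes $A$ of $u$. The quantity $(T-T')\cdot(\pi(T+u)-\pi(T'+u))$ equals $|T-T'|^2$ when $T$ and $T'$ share a class, and it is always nonnegative by (1). Taking expectations gives
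$$\Psi(u)\le2\,\mathbf E\big[(T-m)\cdot\pi(T+u)\big].$$
Now average over $U$. Since $S$ is symmetric in $Z_1,\dots,Z_k$ and $|\pi|\le1$,
$$\mathbf E\Psi(U)\le2\,\mathbf E[Z_k\cdot\pi(m+S)]=\frac2k\,\mathbf E[S\cdot\pi(m+S)]\le\frac{2\sigma}{\sqrt k}\le\frac{\Phi(C)}{1+\varepsilon/2}\le\Big(1-\frac\varepsilon3\Big)\Phi(C).$$
By Markov's inequality, $\Psi(U)>(1-\varepsilon/6)\Phi(C)$ with probability at most $(1-\varepsilon/3)/(1-\varepsilon/6)\le1-\varepsilon/6$. As $\beta\le\varepsilon/6$, the vector $U$ has both required properties with probability at least $\varepsilon/12$.

*Case 2: $\operatorname{tr}(\Gamma^2)>\delta\sigma^4$.* We have $\sum_j|\Gamma e_j|^2=\operatorname{tr}(\Gamma^2)$ and $\sum_j\Gamma_{jj}=\sigma^2$. So some $j$ satisfies $|\Gamma e_j|^2>\delta\sigma^2\Gamma_{jj}$, and for this $j$ necessarily $\Gamma_{jj}>0$. Let $\nu=\Gamma e_j/|\Gamma e_j|$. For every vector $d$, the Cauchy–Schwarz inequality for the form $\Gamma$ gives
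$$d^{\mathsf T}\Gamma d\ge(d^{\mathsf T}\Gamma e_j)^2/\Gamma_{jj}\ge\delta\sigma^2(\nu\cdot d)^2. \tag{4}$$

We show that one of $u^\pm=\pm(1+\varepsilon)\nu$ works. Otherwise these vectors have classes $A^\pm$, with residuals $w^\pm$, such that $\Phi(A^\pm)>(1-\beta)\Phi(C)$. Their intersection $A$ satisfies $\Phi(C)-\Phi(A)<2\beta\Phi(C)$, and in particular is nonempty. Let $d=w^+-w^-$. For any $x\in A$,
$$d=2(1+\varepsilon)\nu-\big(\pi(x+u^+)-\pi(x+u^-)\big),$$
so $\nu\cdot d\ge2\varepsilon$ and $|d|\le6$.

For $x,x'\in A$, two applications of (2) give $|(x-x')\cdot d|\le|x-x'|^2\le\eta|x-x'|$. For all other pairs we use $|(x-x')\cdot d|\le6|x-x'|$. Together with (4), this yields
$$8\delta\varepsilon^2\sigma^2\le2\,d^{\mathsf T}\Gamma d=\mathbf E\big((T-T')\cdot d\big)^2\le(\eta^2+72\beta)\,2\sigma^2 .$$
This says that $\varepsilon^5/50\le\varepsilon^5/80$, which is false.

For the running time, any proposed $u$ can be tested by computing its classes. Case 2 needs two tests, and Case 1 needs at most $12/\varepsilon$ in expectation. To sample $U$, we only draw the number of times each candidate occurs among $T_1,\dots,T_{k-1}$. This takes at most $|C|$ binomial draws. □

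The quantity $\Phi$ could be dominated by a few outlying candidates. A suitable choice of $\mu$ prevents this.

**Lemma 9.** *Let $C$ have $N\ge2$ points and diameter at most $\eta$. There is a vector $u$ with $|u|\le1+\varepsilon$ all of whose classes have at most $(1-\beta/128)N$ points. It can be found within the time bound of Lemma 8.*

**Proof.** Let $a$ be the least radius of a closed ball that is centered at a point of $C$ and contains more than $N/2$ points of $C$. Let $s$ be its center, and note that $a>0$. Take $\mu$ proportional to
$$g(x)=\frac{a^2}{\max(a^2,|x-s|^2)} .$$
Up to a common factor, $\Phi(A)$ equals $\Phi^*(A)=\sum_{x,x'\in A}g(x)g(x')|x-x'|^2$.

Each term of this sum is at most $2g(x)|x-s|^2+2g(x')|x'-s|^2\le4a^2$. Therefore
$$\Phi^*(C)-\Phi^*(A)\le8a^2N\,|C\setminus A| .$$

More than $N/2$ candidates $x$ have $|x-s|\le a$, and hence $g(x)=1$. For each of them, the minimality of $a$ gives at least $N/2$ candidates $x'$ with $|x-x'|\ge a$. Such a pair has $|x'-s|\le2|x-x'|$, so its term is at least $a^2/4$. Thus $\Phi^*(C)\ge a^2N^2/16$.

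For every class $A$ of the vector supplied by Lemma 8, we conclude that $8a^2N|C\setminus A|\ge\beta a^2N^2/16$. □

Fig. 1 combines these steps.

> **Algorithm Learn_Locally**$(b,\varepsilon)$, for $b$ in the unit ball
>
> 1. Find $y$ by Lemma 6 with $R=1$, and set $C=y+b$.
> 2. While $C$ contains a *far pair*, meaning an ordered pair $(x,x')$ with $|x-x'|>\eta$:
>    - Let $\mu$ be the distribution of the first entry of a uniformly random far pair.
>    - Probe the point $u\in b$ that minimizes the largest $\mu$-measure of a class.
> 3. While $|C|\ge2$, probe the vector given by Lemma 9.
> 4. Return the remaining point of $C$.

Fig. 1. Learning with short shifts. Every probe uses Lemma 5 with $\theta=\varepsilon$.

**Theorem 10.** *Let $0<\varepsilon\le1$. There is a deterministic $(1+\varepsilon)\rho$-local algorithm that, for every bag of $r$ points and radius $\rho$, learns every target exactly with*
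$$n+O(\varepsilon^{-10}\log r)$$
*queries. There is also a randomized $(1+\varepsilon)\rho$-local algorithm that never errs, meets the same query bound in expectation, and runs in expected time polynomial in $n$, $r$ and $1/\varepsilon$.*

**Proof.** A ball containing $b$, of radius at most $(1+\varepsilon)\rho$, can be found deterministically in $O(nr/\varepsilon^2)$ time [2]. Translate and scale coordinates so that it is the unit ball, and run Learn_Locally. The set $C$ always contains $t$, has at most $r$ points, and has diameter at most $2$. In particular, the output is correct.

In Step 2, let $(X,X')$ be a uniformly random far pair. Both entries have distribution $\mu$, so
$$\eta^2<\mathbf E|X-X'|^2\le2\,\mathbf E|X-\mathbf EX|^2+2\,\mathbf E|X'-\mathbf EX'|^2=4\sigma^2 .$$
Lemma 7 therefore applies with $k=\lceil16/\eta^2\rceil=O(\varepsilon^{-5})$. The fraction of far pairs lying within a class $A$ is at most $\mu(A)$. So each probe multiplies the number of far pairs by at most $1-1/(30k^2)$. There are initially fewer than $r^2$ of them, and Step 2 ends after $O(\varepsilon^{-10}\log r)$ probes.

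By Lemma 9, Step 3 ends after $O(\varepsilon^{-5}\log r)$ probes. Adding the cost of Lemma 6 gives the query bounds. The randomized time bound follows from Lemmas 5, 6 and 9. The deterministic algorithm uses the first procedure of Lemma 6, and in Lemma 8 it tries the finitely many values of $U$ in turn.

In the original coordinates, each query has length at most $(1+2\varepsilon)(1+\varepsilon)\rho\le(1+5\varepsilon)\rho$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. □

For fixed $\varepsilon$ and $r=2^{o(n)}$, Theorem 10 uses $(1+o(1))n$ queries, matching Theorem 1 to first order. Doubling the permitted length removes the dependence on $r$.

**Theorem 11.** *Both statements of Theorem 10 hold for $(2+\varepsilon)\rho$-local algorithms with the query bound $2n+O(\varepsilon^{-1}\log2n)$.*

**Proof.** Normalize as before, obtain $C=y+b$ from Lemma 6, and use $\theta=\varepsilon$ in all probes. Every candidate is within distance $1$ of the estimate $s=y$.

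Let $\lambda=2+\varepsilon$, take $q$ as in Lemma 3, and probe $\lambda q$. If $w$ is the residual obtained, put
$$s'=\frac{\lambda w-s}{\lambda-1}-\lambda q .$$
For a surviving candidate $x$, apply Lemma 3 with $z=x-s$. Here $a=x+(\lambda-1)q-w$, so $\lambda a-z=(\lambda-1)(x-s')$. Thus $|x-s'|\le|x-s|/(1+\varepsilon)$. Replace $s$ by $s'$ and repeat. After $O(\varepsilon^{-1}\log2n)$ probes, all candidates are within $\zeta=1/(5\sqrt n)$ of $s$.

Now let $s_0=s$ and $s_i=s+e_i$ for $1\le i\le n$, and let $q_i$ maximize $p\cdot s_i$ over $b$. Probe the $n+1$ vectors $q_i+s_i-s$, each of length at most $2$. By Lemma 3 with $\lambda=1$, center $s_i$ and $z=t-s$, the resulting residuals satisfy $|w_i-s_i|\le\zeta$.

Let $v$ be the difference of two surviving candidates, so that $|v|\le2\zeta$. By (2), $|v\cdot w_i|\le\zeta|v|$, and hence $|v\cdot s_i|\le2\zeta|v|$ for $0\le i\le n$. Therefore $|v_i|=|v\cdot(s_i-s_0)|\le4\zeta|v|$ for $i\ge1$. This gives $|v|\le\frac45|v|$, so only one candidate survives.

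The queries have length at most $(2+2\varepsilon)(1+\varepsilon)\rho\le(2+6\varepsilon)\rho$ in the original coordinates. Replace $\varepsilon$ by $\varepsilon/6$. □

Finally, both length bounds in Theorem 2 are sharp.

**Corollary 12.** *For every bag of diameter $D$, a deterministic $R$-local algorithm can learn the target with*

*(a) $n+r-1$ queries, if $R>D/2$;*

*(b) $O(n^{10}\log r)$ queries, if $R\ge D/\sqrt2$;*

*(c) $n+O(\varepsilon^{-10}\log r)$ queries, if $R\ge(1+\varepsilon)D/\sqrt2$ and $0<\varepsilon\le1$.*

**Proof.** Jung's theorem [10] states that $\rho\le D\sqrt{n/(2n+2)}$. Hence $D/\sqrt2\ge(1+\frac1{3n})\rho$, and (b) and (c) follow from Theorem 10.

For (a), obtain $r$ candidates from Lemma 6. Let $x\ne x'$ be two of them, and put $z=x'-x$ and $u=Rz/|z|$. Suppose they give the same answer to $u$ and the same answer to $-u$. With $p'=\pi(x'+u)$ and $p=\pi(x-u)$, we then have
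$$0\ge|x'+u-p'|^2-|x+u-p'|^2=|x'|^2-|x|^2+2z\cdot(u-p'),$$
$$0\le|x'-u-p|^2-|x-u-p|^2=|x'|^2-|x|^2-2z\cdot(u+p).$$
Subtracting gives $2R|z|\le z\cdot(p'-p)\le D|z|$, contrary to $R>D/2$. So one of $\pm u$ distinguishes $x$ from $x'$, and the learner can compute which. Each further query thus eliminates at least one candidate. □

## 5. Concluding remarks

Given a labeled bag, the deterministic MI-MQ complexity is exactly $n$, and it is attained in time linear in the input. An additive $O_\varepsilon(\log r)$ queries reduce the shift length to within a factor $1+\varepsilon$ of the worst-case limit $\rho$.

Several questions remain open. We do not know whether $O_\varepsilon(n)$ shifts of length $(1+\varepsilon)\rho$ suffice for all $r$, and we have not optimized the exponent of $\varepsilon$. Our polynomial time bounds for short shifts use randomization, and it would be useful to remove it. Finally, like [7], we assume exact labels, and Lemma 5 depends heavily on that assumption. How many short queries are needed when the labels are noisy?
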